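# THE EXACT STEPSIZE CONDITION FOR RELAXED PROJECTION WITH $m$ INNER STEPS ON A SMOOTH CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projection method in which the projection onto the level set of a convex function is replaced by a fixed number $m$ of outer approximation steps. For $m=1$ this is the relaxed projection of Dong, Ke, He and Qin. We assume that the constraint function has a Slater point and a $\nu$-Hölder gradient, $0<\nu\le1$, and that the operator satisfies a cocoercivity condition of Hölder type. The iterates converge weakly to a solution, for every solvable problem of this class and every starting point, if and only if the stepsizes satisfy $\sum\gamma_k=\infty$ and $\sum\gamma_k^q<\infty$, where $q=2(1+\nu+\dots+\nu^{m-1})+\nu^m$. For Lipschitz gradients, $q=2m+1$. For the minimization problems in the class, the averaged iterate attains the error $O(N^{-1+1/q})$ after $N$ iterations, and no choice of positive stepsizes improves this order in the worst case. On these problems Fukushima's relaxed projection has a better worst-case rate than the method with any fixed $m$.

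**Keywords.** Variational inequality; Relaxed projection; Outer approximation; Stepsize condition; Convergence rate.

## 1. Introduction

Let $\mathscr H$ be a real Hilbert space, let $c:\mathscr H\to\mathbb R$ be convex and differentiable, and put $C=\{x: c(x)\le0\}$. Given $f:\mathscr H\to\mathscr H$, we seek $z\in C$ with

$$\langle f(z),x-z\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

If $f=\nabla F$ with $F$ convex, then (1.1) is the problem of minimizing $F$ over $C$.

The projection method forms $u^k=x^k-\gamma_kf(x^k)$ and projects it onto $C$. Relaxed methods avoid this projection by using the sets

$$T(p)=\{x\in\mathscr H: c(p)+\langle\nabla c(p),x-p\rangle\le0\}\supseteq C .$$

Fukushima [1] linearizes the constraint at the current iterate:

$$x^{k+1}=P_{T(x^k)}(u^k).\tag{1.2}$$

Barlaud et al. [2] instead approximate $P_C(u^k)$ by an inner loop of Haugazeau type [3, 4], and their theory requires the errors to be summable. Dong, Ke, He and Qin [5] observed that this loop often stops after a single step, and asked whether one step is enough. This led them to

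$$x^{k+1}=P_{T(u^k)}(u^k).\tag{1.3}$$

They proved convergence of (1.3) in finite dimensions, with vanishing normalized stepsizes, when $f$ is strongly monotone and satisfies a coercivity condition. In their LASSO experiment, the new projection needed about half as many iterations as Fukushima's.

Iterations of the form (1.3) also occur in the hybrid steepest descent method [6] and in the feasibility-step methods of Polyak [7] and Nedić [8]. These allow nonsmooth constraints, and without strong monotonicity the usual assumption is that the stepsizes are square summable. Singh and Necoara [9] treat (1.2) and (1.3) together for nonsmooth constraints. They obtain for both the rate $k^{-1/2}$, up to a logarithm, and the rate $k^{-1}$ for strongly convex objectives. They also report that (1.2) can be much faster in practice. Chakraborty and Nedić [10] use several feasibility steps per iteration. For the inner loop alone, Pang [11] and Combettes and Pokutta [12] bound the error after $n$ steps by $O(n^{-1/2})$. This bound gives no improvement in the order of the outer method when $n$ is fixed.

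In this paper we determine what each step of the inner loop is worth when $\nabla c$ is $\nu$-Hölder continuous. Fix the number $m\ge1$ of inner steps, and put

$$a_n=1+\nu+\dots+\nu^n,\qquad q=a_{m-1}+a_m=1+(1+\nu)a_{m-1}.\tag{1.4}$$

For the class of problems defined by Assumptions 2.4–2.6, we prove the following.

(i) The method converges weakly to a solution for all problems and starting points if and only if $\sum\gamma_k=\infty$ and $\sum\gamma_k^q<\infty$ (Theorems 4.3 and 5.2).

(ii) For minimization problems, the best worst-case error after $N$ iterations has order exactly $N^{-1+1/q}$. The lower bound holds for all positive stepsizes, including long and adaptively chosen ones (Theorems 4.4 and 5.3).

(iii) For the same minimization problems, (1.2) attains the order $N^{-(1+\nu)/2}$, which is the limit of the order in (ii) as $m\to\infty$ (Theorem 6.1).

Thus, for Lipschitz gradients, the exact condition for (1.3) is cube summability, and each further inner step raises the exponent by two. To our knowledge, (i) and (ii) are new even for $m=1$. That smoothness of the constraint helps methods which linearize at the current iterate is known; see [13, 14, 15]. The new content of (iii) is the strict separation that follows when it is combined with (ii).

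Section 2 collects the tools and the assumptions. Section 3 contains the estimate for the inner loop on which the positive results rest. Section 4 proves convergence and rates, and Section 5 proves that they are sharp. Section 6 treats Fukushima's method and two concrete constraints.

## 2. Preliminaries and Assumptions

We write $s^+=\max\{s,0\}$. The first two lemmas are standard; see [16].

**Lemma 2.1.** *Let $D\subseteq\mathscr H$ be nonempty, closed and convex, and let $p\in D$. Then $p=P_D(u)$ if and only if $\langle u-p,x-p\rangle\le0$ for all $x\in D$.*

**Lemma 2.2.** *Let $S\subseteq\mathscr H$ be nonempty. If $\lim_k\|x^k-z\|$ exists for every $z\in S$, and every weak sequential cluster point of $\{x^k\}$ lies in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

**Lemma 2.3.** *Let $\phi:\mathscr H\to\mathbb R$ be differentiable with $\|\nabla\phi(x)-\nabla\phi(y)\|\le M\|x-y\|^\nu$ for all $x,y$, where $M>0$ and $0<\nu\le1$. Put $\ell=\frac{\nu}{1+\nu}M^{-1/\nu}$.*

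(i) *$\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac{M}{1+\nu}\|y-x\|^{1+\nu}$.*

(ii) *If $\|e\|=1$, $\eta=\langle\nabla\phi(x),e\rangle\ge0$, and $\phi(x-se)\ge0$ for all $s\ge0$, then $\phi(x)\ge\ell\eta^{1+1/\nu}$.*

(iii) *If $\phi$ is convex, then $\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\ge\ell\|\nabla\phi(y)-\nabla\phi(x)\|^{1+1/\nu}$.*

*Proof.* Part (i) follows by integration. For (ii), apply (i) with $y=x-(\eta/M)^{1/\nu}e$. For (iii), apply (ii) at the point $y$ to the nonnegative function $\phi-\phi(x)-\langle\nabla\phi(x),\cdot-x\rangle$, with $e$ in the direction of its gradient at $y$. □

The exponent $\nu\in(0,1]$ is fixed throughout.

**Assumption 2.4.** The function $c$ is convex and differentiable, $\|\nabla c(x)-\nabla c(y)\|\le M\|x-y\|^\nu$ for all $x,y$, and $c(\hat x)<0$ for some $\hat x$.

**Assumption 2.5.** There are $\mu\in[\nu,1]$ and $\beta>0$ such that

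$$\langle f(x)-f(y),x-y\rangle\ge\beta\|f(x)-f(y)\|^{1+1/\mu}\quad\text{for all }x,y\in\mathscr H.$$

**Assumption 2.6.** Problem (1.1) has a solution.

Assumption 2.5 implies that $f$ is $\mu$-Hölder continuous. By Lemma 2.3(iii), it holds when $f=\nabla F$ is $\mu$-Hölder and $F$ is convex. It holds with $\mu=1$ for every cocoercive operator, in particular for every strongly monotone Lipschitz operator.

A solution $z$ minimizes $\langle f(z),\cdot\rangle$ over $C$. By Slater's condition it therefore has a multiplier $\lambda\ge0$:

$$f(z)=-\lambda\nabla c(z),\qquad\lambda c(z)=0.\tag{2.1}$$

## 3. Motivations

For $x,y\in\mathscr H$, let $H(x,y)=\{p:\langle p-y,x-y\rangle\le0\}$. The inner loop of [2, 5], started at $p_0$, is

$$p_{n+1}=P_{H(p_0,p_n)\cap T(p_n)}(p_0),\qquad n\ge0.\tag{3.1}$$

Each step uses one value and one gradient of $c$, and has a closed form [5, Lemma 3.2]. We have $p_1=P_{T(p_0)}(p_0)$, and $p_{n+1}=p_n$ whenever $c(p_n)\le0$.

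By Lemma 2.1 and induction, $C\subseteq H(p_0,p_n)$ for all $n$, so the loop is well defined. Since $p_{n+1}\in H(p_0,p_n)$,

$$\|p_n-p_0\|^2+\|p_{n+1}-p_n\|^2\le\|p_{n+1}-p_0\|^2\le\operatorname{dist}(p_0,C)^2.\tag{3.2}$$

The paper [5] considers two extremes: running the loop to a prescribed accuracy, and stopping it after one step. The cases in between raise the following problem.

**Question 1.** If the loop is always stopped after $m$ steps, which stepsizes make the outer method converge, and how fast can it be?

The relevant regime is not $n\to\infty$. Rather, $n$ is bounded and $p_0$ is close to $C$. In this regime the old halfspace $H(p_0,p_n)$ and the new halfspace $T(p_n)$ are nearly parallel, which forces the next step to be short.

**Lemma 3.1.** *Let Assumption 2.4 hold. Put $r=\|p_m-p_0\|$ and $d_n=\|p_{n+1}-p_n\|$.*

(i) *For $0\le n\le m-1$, we have $c(p_{n+1})\le\frac{M}{1+\nu}d_n^{1+\nu}$. In particular, $c(p_m)\le Mr^{1+\nu}$.*

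(ii) *For $1\le n\le m-1$, we have $\|\nabla c(p_n)\|\,d_n\le2Mr\,d_{n-1}^{\,\nu}$.*

(iii) *If $\|\nabla c(p_n)\|\ge G>0$ for $1\le n\le m-1$, then $c(p_m)\le K_0r^{q-1}$, where $K_0$ depends only on $m,\nu,M,G$.*

*Proof.* By (3.2), $d_n\le r$ and $\|p_n-p_0\|\le r$ for $n\le m-1$. Part (i) follows from $p_{n+1}\in T(p_n)$ and Lemma 2.3(i).

(ii) We may assume that $c(p_n)>0$, since otherwise $d_n=0$. Put $g=\nabla c(p_n)$ and $v=p_0-p_n$. Then $g\ne0$, because $C$ is nonempty. Also $v\ne0$, since otherwise (3.2) gives $p_n=p_1=p_0\in T(p_0)$, that is, $c(p_n)\le0$.

Let $\eta$ be the distance from $g$ to the ray $\mathbb R_+v$. We first show that

$$\eta\le\tfrac32Md_{n-1}^{\,\nu}.\tag{3.3}$$

If $\eta>0$, the unit vector $e=(g-P_{\mathbb R_+v}g)/\eta$ satisfies $\langle g,e\rangle=\eta$ and $\langle e,v\rangle\le0$. Hence no point $p_n-se$ with $s\ge0$ is interior to $H(p_0,p_n)$. The open set $\{c<0\}$ lies in the interior of this halfspace, so $c(p_n-se)\ge0$. Lemma 2.3(ii) and part (i) now give

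$$\eta^{1+1/\nu}\le\nu^{-1}M^{1+1/\nu}d_{n-1}^{1+\nu}.$$

Since $\nu^{-\nu/(1+\nu)}\le\nu^{-\nu}<3/2$, this proves (3.3). We now distinguish two cases.

**Case 1:** $\langle g,v\rangle\le0$. Then $\eta=\|g\|$, and (ii) follows from (3.3) and $d_n\le r$.

**Case 2:** $\langle g,v\rangle>0$. The point $p'=p_n-c(p_n)g/\|g\|^2$ lies in $H(p_0,p_n)$ and on the boundary of $T(p_n)$. The point $p_{n+1}$ also lies on this boundary. Otherwise it would be a local, hence global, minimizer of $\|\cdot-p_0\|$ on $H(p_0,p_n)$, so it would equal $p_n\notin T(p_n)$. Thus $p'-p_{n+1}$ is orthogonal to $g$.

Let $v^\perp$ be the component of $v$ orthogonal to $g$. Then $\|v^\perp\|=\|v\|\eta/\|g\|$. By Lemma 2.1,

$$\|p'-p_{n+1}\|^2\le\langle p'-p_0,p'-p_{n+1}\rangle=-\langle v^\perp,p'-p_{n+1}\rangle,$$

so $\|p'-p_{n+1}\|\le r\eta/\|g\|$. Part (i) gives $c(p_n)\le Mrd_{n-1}^{\,\nu}$. By Pythagoras' theorem and (3.3),

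$$\|g\|^2d_n^2\le c(p_n)^2+r^2\eta^2\le\big(1+\tfrac94\big)\big(Mrd_{n-1}^{\,\nu}\big)^2 .$$

This proves (ii).

(iii) We have $d_0\le r$ and $a_n=1+\nu a_{n-1}$. So (ii) gives, by induction, $d_n\le(2M/G)^{a_{n-1}}r^{a_n}$ for $1\le n\le m-1$. Now apply (i) and use $(1+\nu)a_{m-1}=q-1$. □

## 4. The Relaxed Projection Algorithm with $m$ Inner Steps

**Algorithm 4.1.**

**Step 0:** Choose $x^0\in\mathscr H$ and set $k=0$.

**Step 1:** Choose $\gamma_k>0$ and put $p_0=u^k=x^k-\gamma_kf(x^k)$.

**Step 2:** Compute $p_1,\dots,p_m$ by (3.1) and put $x^{k+1}=p_m$.

**Step 3:** Increase $k$ by one and go to Step 1.

For $m=1$ this is (1.3). Assumptions 2.4–2.6 hold throughout this section. Given a solution $z$ with multiplier $\lambda$, define

$$A(x)=\langle f(x)-f(z),x-z\rangle,\qquad B(x)=\langle f(z),x-z\rangle+(\lambda+1)c^+(x),\qquad E=A+B.$$

Then $A\ge0$, and (2.1) gives

$$B(x)\ge c^+(x)+\lambda\big(c(x)-c(z)-\langle\nabla c(z),x-z\rangle\big)\ge c^+(x).\tag{4.1}$$

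**Lemma 4.2.** *There are $\bar\gamma\in(0,1]$ and $K>0$, depending only on $m,\nu,\mu,M,\beta,\lambda$ and $\|\nabla c(z)\|$, such that $\gamma_k\le\bar\gamma$ implies*

$$\|x^{k+1}-z\|^2+\gamma_k\big(A(x^k)+B(x^{k+1})\big)+\tfrac12\|x^{k+1}-x^k\|^2\le\|x^k-z\|^2+K\gamma_k^q.\tag{4.2}$$

*Proof.* Write $x,x',\gamma$ for $x^k,x^{k+1},\gamma_k$. The constants $K_i$, and the meaning of "small $\gamma$", depend only on the listed data. Put

$$\Delta=\|x'-x\|,\qquad\omega=\|f(x)-f(z)\|,\qquad R=\Delta+\gamma\omega .$$

Then $r=\|x'-u^k\|\le R+\gamma\|f(z)\|$. We first prove that, for small $\gamma$,

$$(\lambda+1)c^+(x')\le\tfrac12B(x')+K_1\big(R^{1+\nu}+\gamma^{q-1}\big).\tag{4.3}$$

If $r\le2R$, this follows from Lemma 3.1(i). So let $r>2R$. Then $r<2\gamma\|f(z)\|=2\gamma\lambda G$, where $G=\|\nabla c(z)\|$. In particular, $\lambda>0$ and $G>0$.

**Case 1:** $\|\nabla c(x')-\nabla c(z)\|\le G/2$. For $n\le m$ we have $\|p_n-x'\|\le2r\le4\gamma\lambda G$. Hence $\|\nabla c(p_n)\|\ge G/4$ for small $\gamma$, and Lemma 3.1(iii) gives (4.3).

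**Case 2:** $\|\nabla c(x')-\nabla c(z)\|>G/2$. By (4.1) and Lemma 2.3(iii), $B(x')\ge\lambda\ell(G/2)^{1+1/\nu}$. By Lemma 3.1(i), $c(x')\le M(2\gamma\lambda G)^{1+\nu}$. Hence $(\lambda+1)c^+(x')\le\frac12B(x')$ for small $\gamma$.

This proves (4.3). Next, $x'$ is the projection of $u^k$ onto a closed convex set containing $z$. Lemma 2.1 therefore gives

$$\|x'-z\|^2+\Delta^2\le\|x-z\|^2-2\gamma\langle f(x),x'-z\rangle .$$

Moreover,

$$\langle f(x),x'-z\rangle\ge A(x)-\omega\Delta+B(x')-(\lambda+1)c^+(x').$$

Combining these two inequalities with (4.3), we get

$$\|x'-z\|^2+\Delta^2+2\gamma A(x)+\gamma B(x')\le\|x-z\|^2+2\gamma\omega\Delta+2K_1\gamma R^{1+\nu}+2K_1\gamma^q.\tag{4.4}$$

We absorb the Hölder terms by Young's inequality, as is customary (compare [17]). Put $\psi_s(\gamma)=\gamma^{2/(1-s)}$ for $0<s<1$, and $\psi_1(\gamma)=0$. For small $\gamma$,

$$2K_1\gamma R^{1+\nu}\le\tfrac18R^2+K_2\psi_\nu(\gamma),$$

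$$2\gamma\omega\Delta+\tfrac18R^2\le\tfrac12\Delta^2+5\gamma^2\omega^2,$$

$$5\gamma^2\omega^2\le\gamma\beta\omega^{1+1/\mu}+K_3\psi_\mu(\gamma)\le\gamma A(x)+K_3\psi_\mu(\gamma).$$

Finally, $\psi_\mu(\gamma)\le\psi_\nu(\gamma)\le\gamma^q$ for $\gamma\le1$, because $\mu\ge\nu$ and $q<2/(1-\nu)$ when $\nu<1$. Substituting into (4.4) gives (4.2). □

**Theorem 4.3.** *Let Assumptions 2.4–2.6 hold. If $\sum\gamma_k=\infty$ and $\sum\gamma_k^q<\infty$, then the sequence generated by Algorithm 4.1 converges weakly to a solution of (1.1).*

*Proof.* Since $\gamma_k\to0$, inequality (4.2) holds for each solution $z$ and all large $k$. Hence $\lim\|x^k-z\|$ exists for every solution, $\{x^k\}$ is bounded, and $\|x^{k+1}-x^k\|\to0$.

Fix a solution $z$ and put $e_k=A(x^k)+B(x^{k+1})$. Then $\sum\gamma_ke_k<\infty$. The functions $A$ and $B$ are uniformly continuous on bounded sets, so $E(x^k)-e_k\to0$. We show that $E(x^k)\to0$ by adapting an argument of Alber, Iusem and Solodov [18].

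Let $b=\sup_k\|f(x^k)\|$ and $s_k=\|x^{k+1}-x^k\|+b\gamma_k$. Then $s_k\to0$, and Lemma 3.1(i) gives $c(x^{k+1})\le Ms_k^{1+\nu}$. Convexity of $c$ on the segment $[x,\hat x]$ gives

$$\operatorname{dist}(x,C)\le c^+(x)\|x-\hat x\|/|c(\hat x)| .$$

Thus $\operatorname{dist}(x^k,C)\le s_{k-1}/2$ for large $k$. Since $\|x^{k+1}-u^k\|\le\operatorname{dist}(u^k,C)$, it follows that $s_k\le3b\gamma_k+s_{k-1}/2$. Summing, we obtain for large $i$ and all $j\ge i$

$$\|x^j-x^i\|\le\sum_{k=i}^{j-1}s_k\le s_{i-1}+6b\sum_{k=i}^{j-1}\gamma_k.\tag{4.5}$$

Given $\epsilon>0$, let $j(i)$ be the first $j\ge i$ with $e_j\le\epsilon$. It exists because $\sum\gamma_k=\infty$. Then

$$\sum_{k=i}^{j(i)-1}\gamma_k\le\epsilon^{-1}\sum_{k\ge i}\gamma_ke_k\to0\qquad(i\to\infty).$$

By (4.5), $\|x^{j(i)}-x^i\|\to0$, and so $\limsup E(x^i)\le\epsilon$. Hence $A(x^k)\to0$ and $B(x^k)\to0$. Assumption 2.5 then gives $f(x^k)\to f(z)$ strongly.

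Let $x^{k_j}\rightharpoonup\bar x$. The function $B$ is convex and continuous, so $B(\bar x)\le0$. By (4.1), $\bar x\in C$ and $\langle f(z),\bar x-z\rangle=0$. Also,

$$\beta\|f(x^{k_j})-f(\bar x)\|^{1+1/\mu}\le\langle f(x^{k_j})-f(\bar x),x^{k_j}-\bar x\rangle\to0,$$

so $f(\bar x)=f(z)$. Therefore $\langle f(\bar x),x-\bar x\rangle=\langle f(z),x-z\rangle\ge0$ for all $x\in C$, and $\bar x$ solves (1.1). Lemma 2.2 completes the proof. □

When $f=\nabla F$ with $F$ convex, we measure the error by the convex function

$$\operatorname{err}(x)=\max\{F(x)-F(z),\,c(x)\},$$

and we write $\bar x^N=\frac1N\sum_{k=1}^Nx^k$.

**Theorem 4.4.** *Let Assumptions 2.4–2.6 hold, and let $\bar\gamma$ and $K$ be as in Lemma 4.2.*

(i) *Let $f=\nabla F$ with $F$ convex, and let $\gamma_k=\gamma\le\bar\gamma$ for all $k$. Then*

$$\operatorname{err}(\bar x^N)\le\frac{\|x^0-z\|^2}{N\gamma}+2K\gamma^{q-1}.$$

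*In particular, the choice $\gamma=\bar\gamma N^{-1/q}$ gives $\operatorname{err}(\bar x^N)=O(N^{-1+1/q})$.*

(ii) *Let $f$ be $\alpha$-strongly monotone and Lipschitz continuous, and let $\gamma_k=q/(\alpha(k+1))$. Then $\|x^k-z\|=O(k^{-(q-1)/2})$. For $\nu=1$ this is $O(k^{-m})$.*

*Proof.* (i) We have $E(x)\ge c(x)$ by (4.1), and $E(x)\ge\langle\nabla F(x),x-z\rangle\ge F(x)-F(z)$. Summing (4.2) over $0\le k\le N$ gives

$$\gamma\sum_{k=1}^N\operatorname{err}(x^k)\le\|x^0-z\|^2+K(N+1)\gamma^q.$$

Jensen's inequality gives the claim.

(ii) Put $b_k=\|x^k-z\|^2$, so that $A(x^k)\ge\alpha b_k$. For large $k$, (4.2) gives

$$b_{k+1}\le\Big(1-\frac q{k+1}\Big)b_k+\frac{K(q/\alpha)^q}{(k+1)^{q}}.$$

By Bernoulli's inequality, $(k+1)^qb_{k+1}\le k^qb_k+K(q/\alpha)^q$. Hence $b_k=O(k^{1-q})$. □

## 5. Sharpness of the Exponent

We construct problems on which the algorithm drifts along a ray. For $x=(t,w,y)\in\mathbb R^3$, put $|x|_\perp=\sqrt{w^2+y^2}$ and define the norm

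$$\rho(x)=\big(|t|^{1+\nu}+|w|^{1+\nu}+|w+y|^{1+\nu}\big)^{1/(1+\nu)}.$$

Let $h(s)=(s^{1+\nu}+\nu)/(1+\nu)$ for $0\le s\le1$, and $h(s)=s$ for $s\ge1$. The function

$$\varphi(x)=h(\rho(x))-t$$

is convex and nonnegative, and it vanishes exactly on the ray $\Lambda=\{(t,0,0):t\ge1\}$.

Put $J(s)=|s|^\nu\operatorname{sgn}s$ and $\bar\rho=\max\{\rho,1\}$. Then $\nabla\varphi=(-\sigma,\xi,\zeta)$, where

$$\sigma=1-J(t/\bar\rho),\qquad\zeta=J((w+y)/\bar\rho),\qquad\xi=J(w/\bar\rho)+\zeta.\tag{5.1}$$

The map $x\mapsto x/\bar\rho(x)$ is Lipschitz, so $\nabla\varphi$ is $\nu$-Hölder. We have $0\le\sigma\le2$, with $\sigma\ge1$ when $t\le0$. When $t>0$,

$$\sigma(x)\ge1-\Big(1+\frac{|w|^{1+\nu}+|w+y|^{1+\nu}}{t^{1+\nu}}\Big)^{-\nu/(1+\nu)},\tag{5.2}$$

with equality for $t\ge1$.

Let $\chi(t)=\int_{-\infty}^t\min\{1,(s-1)^+\}\,ds$. For $0\le\delta\le1$, consider the problem

$$\min\{F_\delta(x):c(x)\le0\},\qquad F_\delta(x)=\varphi(x)-y+\delta\chi(t),\qquad c(x)=\varphi(x)+y.\tag{P$_\delta$}$$

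We record its properties.

- We have $\|\nabla c\|\le4$ and $\|\nabla F_0\|\le4$.
- For $s\ge1$, $c(s,0,-s)=(2^{1/(1+\nu)}-2)s<0$.
- Since $F_\delta+c=2\varphi+\delta\chi\ge0$, the optimal value is $0$. The solution set is $\Lambda$ if $\delta=0$, and is the single point $z=(1,0,0)$ if $\delta>0$.
- At $z$ we have $\lambda=1$ and $\nabla c(z)=(0,0,1)$.

Thus Assumptions 2.4–2.6 hold with $\mu=\nu$, and all the data in Lemma 4.2 can be chosen independently of $\delta$.

**Lemma 5.1.** *There is $\kappa\in(0,1]$, depending only on $m$ and $\nu$, with the following property. Let $0\le\delta\le\kappa$, let $\gamma>0$, and let $x=(t,w,y)$ with $t\ge2$. Then one iteration of Algorithm 4.1 for* (P$_\delta$)*, from $x$ with stepsize $\gamma$, gives a point whose first coordinate $t'$ satisfies*

$$t'\ge t-\delta\gamma+\kappa\gamma\min\{1,\gamma/t\}^{q-1}.$$

*Proof.* Put $v_n=p_0-p_n$, and let $-D_n$ be its first coordinate. The optimality conditions for (3.1) show that

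$$v_{n+1}\text{ is a nonnegative combination of }v_n\text{ and }\nabla c(p_n).\tag{5.3}$$

Since $\sigma\ge0$, it follows that $D_n\ge0$. The first coordinate of $p_n$ is

$$t-\delta\gamma+\gamma\sigma(x)+D_n .$$

Suppose that the lemma is false, and put $\varepsilon=\gamma/t$. Then there is a sequence of triples $(\delta,\gamma,x)$ with $t\ge2$ and $\delta\to0$, along which

$$\gamma\sigma(x)+D_m=o\big(\gamma\min\{1,\varepsilon\}^{q-1}\big).\tag{5.4}$$

All asymptotic notation below refers to this sequence. We write $\sim$ for equality up to a factor tending to $1$, and $\asymp$ for equality up to a factor bounded away from $0$ and $\infty$.

By (5.2), (5.4) and $q-1=(1+\nu)a_{m-1}$,

$$|x|_\perp/t=o\big(\min\{1,\varepsilon\}^{a_{m-1}}\big).\tag{5.5}$$

Consequently $\nabla\varphi(x)\to0$ and $p_0=(t,0,\gamma)+o(\gamma)$. After passing to a subsequence, one of the following two cases occurs.

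**Case 1:** $\varepsilon\to0$. Define auxiliary points by $\tilde p_0=p_0$ and $\tilde p_{n+1}=P_{T(\tilde p_n)}(p_0)$ for $n\le m-1$. We compute them, and then show that $\tilde p_n=p_n$. Write

$$\tilde p_n=t\,(t_n,w_n,y_n),\qquad e_n=\sqrt{w_n^2+y_n^2},\qquad g_n=\nabla c(\tilde p_n)=(-\sigma_n,\xi_n,1+\zeta_n).$$

Since $(t,0,0)\in C$, we have $\|\tilde p_n-p_0\|=O(\gamma)$. Hence $t_n\to1$ and $e_n=O(\varepsilon)$. In particular, $\tilde p_n$ eventually lies in the region $\rho>1$, where $c$ agrees with a positively homogeneous function. Euler's identity gives $T(\tilde p_n)=\{p:\langle g_n,p\rangle\le0\}$. By (5.1) and (5.2),

$$\sigma_n\sim\tfrac{\nu}{1+\nu}\big(|w_n|^{1+\nu}+|w_n+y_n|^{1+\nu}\big)\asymp e_n^{1+\nu},\qquad\xi_n\sim J(w_n)+J(w_n+y_n),\qquad\zeta_n=O(e_n^\nu).$$

Thus $\|g_n\|\to1$ and $\langle g_n,p_0\rangle\sim\gamma>0$. It follows that $\tilde p_{n+1}=p_0-t\tau_ng_n$ with $\tau_n\sim\varepsilon$, and that $\langle g_n,\tilde p_{n+1}\rangle=0$. In coordinates,

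$$w_{n+1}=w_0-\tau_n\xi_n,\qquad(1+\zeta_n)y_{n+1}=\sigma_nt_{n+1}-\xi_nw_{n+1}.\tag{5.6}$$

By (5.5), the initial values satisfy $w_0=w/t-\varepsilon\xi(x)=o(\varepsilon^{a_{m-1}})$ and $y_0\sim\varepsilon$.

We claim that

$$e_n\asymp\varepsilon^{a_n}\quad\text{and}\quad|\xi_n|\asymp\varepsilon^{\nu a_n}\qquad(0\le n\le m-1).\tag{5.7}$$

For $n=0$ we have $e_0\sim\varepsilon$, $\xi_0\sim\varepsilon^\nu$ and $\sigma_0\sim\frac{\nu}{1+\nu}\varepsilon^{1+\nu}$.

If $m\ge2$, then (5.6) gives $w_1\sim-\varepsilon^{a_1}$ and $y_1\sim\frac{\nu}{1+\nu}\varepsilon^{a_1}$. So $w_1$ and $w_1+y_1$ are both negative and of order $\varepsilon^{a_1}$. This proves (5.7) for $n=1$.

Suppose that (5.7) holds for some $n$ with $1\le n\le m-2$. Then (5.6) gives $|w_{n+1}|\asymp\varepsilon^{1+\nu a_n}=\varepsilon^{a_{n+1}}$. Since $a_n>1$, we have $\sigma_n\asymp\varepsilon^{a_n+\nu a_n}=o(\varepsilon^{a_{n+1}})$. Hence $y_{n+1}=o(|w_{n+1}|)$, and (5.7) holds for $n+1$. This proves the claim.

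One more application of (5.6) gives $e_m=o(\varepsilon^{a_{m-1}})$. Thus $e_{n+1}=o(e_n)$ for every $n\le m-1$. For $0\le i<n\le m-1$, we obtain

$$\frac{\langle g_i,\tilde p_{n+1}\rangle}{t}=\frac{\langle g_i-g_n,\tilde p_{n+1}\rangle}{t}=-(\sigma_i-\sigma_n)t_{n+1}+O(e_i^\nu e_{n+1})\sim-\sigma_i<0.\tag{5.8}$$

In particular, $\tilde p_{n+1}\in T(\tilde p_{n-1})=H(p_0,\tilde p_n)$ for $n\ge1$. So $\tilde p_{n+1}$ is the projection of $p_0$ onto $H(p_0,\tilde p_n)\cap T(\tilde p_n)$, and by induction $\tilde p_n=p_n$ for all $n\le m$. Therefore

$$D_m=t\tau_{m-1}\sigma_{m-1}\asymp\gamma\varepsilon^{q-1},$$

which contradicts (5.4).

**Case 2:** $\inf\varepsilon>0$. Then $t=O(\gamma)$. Since $\varphi\ge0$, we eventually have $c(p_0)\ge\gamma/2$. By (3.2), for $1\le n\le m$,

$$\|v_n\|\ge\|v_1\|=c(p_0)/\|\nabla c(p_0)\|\ge\gamma/8 .$$

Put $\theta_n=D_n/\|v_n\|$. We show by induction that $\liminf\theta_n>0$ for each $n\in\{1,\dots,m\}$.

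The first coordinate of $p_0$ is $O(\gamma)$, while $|p_0|_\perp\sim\gamma$. By (5.2), and since $\sigma\ge1$ at points with nonpositive first coordinate, $\liminf\sigma(p_0)>0$. As $\theta_1\ge\sigma(p_0)/4$, the case $n=1$ follows.

Suppose that $\liminf\theta_n>0$ for some $n\le m-1$. The first coordinate $\tau$ of $p_n$ eventually satisfies $\tau\ge t+\gamma(\theta_n/8-\delta)\ge2$. Since $(1,0,0)\in C\subseteq H(p_0,p_n)$, we have

$$(\tau-1)D_n\le|p_n|_\perp\|v_n\| .$$

Thus $|p_n|_\perp/\tau\ge\theta_n/2$, and (5.2) gives $\liminf\sigma(p_n)>0$. By (5.3) and the triangle inequality,

$$\theta_{n+1}\ge\min\{\theta_n,\sigma(p_n)/4\}.$$

This completes the induction. Hence $\liminf D_m/\gamma\ge\liminf\theta_m/8>0$, which contradicts (5.4). □

We can now answer Question 1.

**Theorem 5.2.** *Let $m\ge1$ and $0<\nu\le1$, and let $q$ be given by (1.4). For a sequence of positive stepsizes, the following are equivalent.*

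(a) *$\sum\gamma_k=\infty$ and $\sum\gamma_k^q<\infty$.*

(b) *For every problem satisfying Assumptions 2.4–2.6 and every starting point, Algorithm 4.1 converges weakly to a solution.*

(c) *For the single problem* (P$_0$) *in $\mathbb R^3$ and every starting point, Algorithm 4.1 converges to a solution.*

*If $\sum\gamma_k^q=\infty$, then on* (P$_0$) *we have $\|x^k\|\to\infty$ whenever the first coordinate of $x^0$ is at least $2$, even if $x^0$ is a solution.*

*Proof.* Theorem 4.3 shows that (a) implies (b), and (b) clearly implies (c).

Consider (P$_0$). Let $t^k$ be the first coordinate of $x^k$, and assume that $t^0\ge2$. By Lemma 5.1, $\{t^k\}$ is increasing. If it is bounded by some $\bar t$, then

$$\sum_k\gamma_k\min\{1,\gamma_k/\bar t\}^{q-1}<\infty .$$

This forces $\gamma_k\to0$, and then $\sum\gamma_k^q<\infty$. This proves the last assertion, and shows that (c) implies $\sum\gamma_k^q<\infty$.

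Finally, suppose that $\Gamma=\sum\gamma_k<\infty$. Choose $x^0=(s,0,-s)$ with $s$ so large that $c(x^0)<-16\Gamma$. Since $\|\nabla F_0\|\le4$ and $\|\nabla c\|\le4$, induction gives $x^{k+1}=u^k$ and $c(x^{k+1})\le c(x^0)+16\Gamma<0$ for all $k$. But $c=0$ on the solution set, so (c) fails. □

**Theorem 5.3.** *Let $N\ge1$ and $\delta=\kappa(2N)^{-1+1/q}$, with $\kappa$ as in Lemma 5.1. Run Algorithm 4.1 on* (P$_\delta$) *from $x^0=(4,0,0)$, with any positive stepsizes. Then every $x\in\operatorname{conv}\{x^0,\dots,x^N\}$ satisfies*

$$\operatorname{err}(x)\ge\frac{\kappa}{4}(2N)^{-1+1/q}.$$

*Proof.* Suppose that $t^k\ge2$, where $t^k$ is the first coordinate of $x^k$. If $\gamma_k/t^k\ge(2N)^{-1/q}$, then $\kappa\min\{1,\gamma_k/t^k\}^{q-1}\ge\delta$, and Lemma 5.1 gives $t^{k+1}\ge t^k$. Otherwise it gives

$$t^{k+1}\ge t^k-\delta\gamma_k\ge\Big(1-\frac1{2N}\Big)t^k .$$

By induction, $t^k\ge4(1-\frac1{2N})^k\ge2$ for all $k\le N$. So every $x$ in the convex hull has first coordinate at least $2$, and

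$$2\operatorname{err}(x)\ge F_\delta(x)+c(x)\ge\delta\chi(2)=\delta/2 .\qquad\square$$

The problems in Theorem 5.3 have a unique solution. Their constants, and the distance $\|x^0-z\|=3$, do not depend on $N$. Hence the order in Theorem 4.4(i) is exact.

**Remark 5.4.** Two natural changes to the inner loop do not raise the exponent.

(i) One may keep all the halfspaces, and project $p_0$ onto $T(p_0)\cap\dots\cap T(p_n)$. Lemma 5.1 remains true. In Case 1, (5.8) shows that the older halfspaces are inactive. In Case 2, $v_{n+1}$ is a nonnegative combination of $\nabla c(p_0),\dots,\nabla c(p_n)$, so $\theta_{n+1}\ge\min_{i\le n}\sigma(p_i)/4$. Thus the necessity of (a) and Theorem 5.3 hold for this variant too.

(ii) One may repeat the subgradient projection, $p_{n+1}=P_{T(p_n)}(p_n)$. The first step is unchanged, and the later steps never decrease the first coordinate because $\sigma\ge0$. So Lemma 5.1 holds with the exponent $q=2+\nu$ of the case $m=1$, however many steps are taken. The gain in order therefore depends on returning to $p_0$ in (3.1).

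## 6. Some Applications

### 6.1. Comparison with Fukushima's relaxed projection

For $\nu<1$, the exponent $q$ increases to $2/(1-\nu)$ as $m\to\infty$. For $\nu=1$ it tends to infinity. Method (1.2) attains these limits with a single halfspace.

**Theorem 6.1.** *Let Assumptions 2.4–2.6 hold, and let $\{x^k\}$ be generated by (1.2).*

(i) *Suppose that $\gamma_k\to0$ and $\sum\gamma_k=\infty$. If $\nu<1$, suppose also that $\sum\gamma_k^{2/(1-\nu)}<\infty$. Then $\{x^k\}$ converges weakly to a solution.*

(ii) *Let $f=\nabla F$ with $F$ convex. There is $\bar\gamma>0$, depending only on $\nu,\mu,M,\beta,\lambda$, such that the constant stepsize $\bar\gamma N^{-(1-\nu)/2}$ gives $\operatorname{err}(\bar x^N)=O(N^{-(1+\nu)/2})$.*

*Proof.* Since $x^{k+1}\in T(x^k)$, Lemma 2.3(i) gives $c(x^{k+1})\le M\|x^{k+1}-x^k\|^{1+\nu}$. Hence (4.3) holds without the term $\gamma^{q-1}$. The rest of the proof of Lemma 4.2 uses only that $x^{k+1}$ is the projection of $u^k$ onto a closed convex set containing $C$. It yields (4.2) with $\psi_\nu(\gamma_k)$ in place of $\gamma_k^q$.

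We still have $c(x^{k+1})\le Ms_k^{1+\nu}$ and $\|x^{k+1}-u^k\|\le\operatorname{dist}(u^k,C)$. So the proof of Theorem 4.3 gives (i). The proof of Theorem 4.4(i) gives

$$\operatorname{err}(\bar x^N)\le\frac{\|x^0-z\|^2}{N\gamma}+\frac{2K\psi_\nu(\gamma)}{\gamma},$$

and (ii) follows. □

Since $(1+\nu)/2>1-1/q$, Theorems 5.3 and 6.1 show that (1.2) is strictly faster in the worst case than Algorithm 4.1, for every fixed $m$.

This does not conflict with the experiment in [5], where the constraint is nonsmooth and the gradient of the objective vanishes at the solution. Indeed, if $f(z)=0$, then $r\le R$ in the proof of Lemma 4.2, and Algorithm 4.1 also satisfies (4.2) with $\psi_\nu(\gamma_k)$ in place of $\gamma_k^q$. The exponent $q$ arises from constraints with a positive multiplier.

### 6.2. Paraboloids and $\ell_s$ balls

In [5, Example 3.4], $c(x)=-x_1+\sum_{i\ge2}x_i^2$ and $F$ is a strongly convex quadratic. Here $\nu=\mu=1$, so Theorem 4.4(ii) gives $\|x^k-z\|=O(k^{-m})$.

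For least squares over the unit $\ell_s$ ball in $\mathbb R^d$, with $1<s\le2$, take $c(x)=\|x\|_s^s-1$. Then $\nu=s-1$ and $\mu=1$. Table 1 lists the resulting guarantees for $s=2$ and $s=3/2$. The entries for Algorithm 4.1 are sharp over the whole class, though not necessarily for these particular sets.

TABLE 1. Summability exponent and error after $N$ iterations.

| | $m=1$ | $m=2$ | $m=3$ | Method (1.2) |
|---|---|---|---|---|
| Exponent, $\nu=1$ | $3$ | $5$ | $7$ | $\gamma_k\to0$ suffices |
| Error, $\nu=1$ | $N^{-2/3}$ | $N^{-4/5}$ | $N^{-6/7}$ | $N^{-1}$ |
| Exponent, $\nu=1/2$ | $5/2$ | $13/4$ | $29/8$ | $4$ |
| Error, $\nu=1/2$ | $N^{-3/5}$ | $N^{-9/13}$ | $N^{-21/29}$ | $N^{-3/4}$ |

## 7. Concluding Remarks

For the class of problems given by Assumptions 2.4–2.6, the single number $q=a_{m-1}+a_m$ determines both the admissible stepsizes and the best worst-case rate of the projection method with $m$ inner steps.

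The lower bounds concern this method, not first-order methods in general. They also leave two points open. The divergent example has an unbounded solution set, and we have not decided whether $\sum\gamma_k^q<\infty$ remains necessary when $C$ is bounded. Our examples have $\mu=\nu$, so for $\nu<1$ the subclass of Lipschitz operators might admit a larger exponent.
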